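# Whole-Sequence and Generic Linear Convergence of Stabilized ADMM for Sparse PCA on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**—The stabilized ADMM (SADMM) of Tan et al. computes sparse orthogonal loadings with two different penalty parameters. Its convergence theorem asserts that all cluster points are stationary. We show that this can fail under the stated hypothesis, and we prove stronger conclusions in two ways. First, after one computable test is added to the penalty update, the loadings have finite length and converge to an exact stationary point. This holds for every data matrix, number of components and starting point, with no constraint qualification. Second, the unmodified method converges linearly from every starting point on almost every instance, once its penalties exceed a threshold that does not depend on their ratio. This covers the standard model with up to three components, including the case of far fewer samples than features, and two weighted models with any number of components. Multipliers need not be unique.

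**Index Terms**—Sparse principal component analysis, Stiefel manifold, ADMM, global convergence, linear convergence

## 1 Introduction

Sparse principal component analysis (SPCA) looks for orthogonal directions that explain much of the variance while involving few features [2]. For a data matrix $X\in\mathbb R^{n\times d}$ and $r\le d$ components, the standard model is

$$\min_{V\in\mathbb R^{d\times r}}\ -\tfrac12\|XV\|_F^2+\lambda\|V\|_1\quad\text{s.t.}\quad V^{\mathsf T}V=I. \tag{1}$$

Tan et al. [1] proposed SADMM for this problem. It uses a penalty $\rho$ in the manifold step and a second penalty $\gamma$ in the shrinkage and multiplier steps. Their Theorem 2 states that, if $\rho\ge\|X^{\mathsf T}X\|_F$, successive differences vanish and all cluster points are stationary. It gives neither convergence of the sequence nor a rate. Moreover, some condition on $\gamma$ is indispensable (Proposition 1).

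There are two obstacles to a stronger theory. Both blocks of the splitting are nonsmooth, so the usual bound on multiplier increments is unavailable. In addition, sparsity makes orthogonality constraints redundant. For example, loadings with disjoint supports are automatically orthogonal. Constraint nondegeneracy therefore fails on open sets of data.

Our contributions are as follows.

- We construct a computable merit function for SADMM. If the penalties are raised whenever it fails to decrease sufficiently, the whole sequence of loadings converges to a stationary point on **every** instance (Theorem 1).
- Under a regularity condition, unmodified SADMM converges for **all** $\rho\ge\gamma\ge\gamma_*$. The rate is linear at nondegenerate limits (Theorem 2).
- We prove that all stationary points of **almost every** instance are regular and nondegenerate, in three families of SPCA models (Theorem 3).

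Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 presents the algorithms and results, and Section 5 concludes. The theorems are proved in Appendices A–C.

## 2 Related Studies

Manifold ADMM, the case $\rho=\gamma$ of SADMM, was proposed without a convergence proof by Kovnatsky et al. [4]. Most later guarantees concern other iterations. Proximal gradient methods [5], [6] solve a nonsmooth subproblem at each step. Li et al. [7] smooth the regularizer and obtain $O(\epsilon^{-4})$ complexity. Yuan [8] obtains $O(\epsilon^{-3})$, and rates under a Kurdyka–Łojasiewicz (KŁ) inequality, using smoothing and growing penalties. Deng et al. [9] obtain $O(\epsilon^{-3})$ with growing penalties and damped multiplier steps. Zhu et al. [10] prove sequential convergence of a smoothed augmented Lagrangian method to an $O(\epsilon)$-KKT point.

Two recent papers treat fixed penalties. Si et al. [11] prove an $O(\epsilon^{-2})$ bound under a normal compatibility condition, and adapt the penalty through a descent test. Their condition requires all subgradients at a feasible point to have the same normal component. For (1) with $r\ge2$, this fails at $[e_1,\dots,e_r]$.

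The closest work is that of Lin et al. [12]. They assume graph subtransversality at all KKT points and prove convergence of ADMM with one large penalty. The convergence is sequential under the KŁ property, and linear if the KŁ exponent is at most $1/2$. Their PCA application uses the row-wise $\ell_{2,1}$ norm. For $\rho=\gamma$, our Theorem 2(i) is essentially their result. We go beyond it in three respects: Theorem 1 assumes no regularity, Theorem 2 is uniform in $\rho/\gamma$, and Theorem 3 proves the hypotheses for linear convergence for the entrywise $\ell_1$ norm.

Several of our tools have precedents. A Lyapunov function with residual terms and weighted summation by parts appear in [12], and a descent test appears in [11]. The finite-length argument adapts the Łojasiewicz method [15], [16]. Lemma 3 follows the reasoning for noncritical multipliers [17]. Generic regularity under linear perturbations of semi-algebraic problems is studied in [14], and Chen and Huang [13] obtain generic transversality by perturbing the orthogonality constraints. Neither perturbation can be produced by changing $X$ in (1). In particular, the variance is invariant under rotations of the loadings, so no change of the data acts in those directions.

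## 3 Notations

Unmarked norms are Frobenius norms. For a set $\mathcal I$ of entries, $Z_{\mathcal I}$ is $Z$ with all other entries set to zero. Let $\mathcal M=\{V\in\mathbb R^{d\times r}:V^{\mathsf T}V=I\}$. The normal and tangent projections at $V$ are $Q_VZ=V\,\mathrm{sym}(V^{\mathsf T}Z)$ and $P_VZ=Z-Q_VZ$. For $V,V'\in\mathcal M$,

$$\|P_V-P_{V'}\|_{\rm op}\le2\|V-V'\|,\qquad \|Q_V(V'-V)\|\le\tfrac12\|V'-V\|^2. \tag{2}$$

The second bound follows from $2\,\mathrm{sym}(V^{\mathsf T}(V'-V))=-(V'-V)^{\mathsf T}(V'-V)$.

A *sign cone* is a set of matrices obtained by requiring each entry to be nonnegative, nonpositive or zero. The polar of a cone $K$ is $K^\circ=\{N:\langle N,Z\rangle\le0\ \forall Z\in K\}$. Unless stated otherwise, $C$ denotes a constant that depends only on the problem and may change between lines.

## 4 SPCA on the Stiefel Manifold

We allow weights $\mu_j>0$ and $\lambda_{ij}>0$, and consider

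$$\min_{V\in\mathcal M}F(V)=f(V)+g(V),\quad f(V)=-\tfrac12\sum_j\mu_j\|Xv_j\|^2,\quad g(V)=\sum_{i,j}\lambda_{ij}|V_{ij}|, \tag{3}$$

where $v_j$ is the $j$th column of $V$. Problem (1) has $\mu_j=1$ and $\lambda_{ij}=\lambda$. Distinct component weights $\mu_j$ are used in [3].

Put $B=\|(\lambda_{ij})\|$. If $|\Omega_{ij}|\le\lambda_{ij}$ for all entries, then

$$K(\Omega)=\{Z:\Omega\in\partial g(Z)\}=\{Z:\langle\Omega,Z\rangle=g(Z)\}$$

is a sign cone. A point $V\in\mathcal M$ is *stationary* if it has a *multiplier*, that is, an $\Omega\in\partial g(V)$ with

$$\nabla f(V)+\Omega+V\Lambda=0\quad\text{for a symmetric }\Lambda. \tag{4}$$

### 4.1 Stabilized ADMM

One step maps $z=(V,\Upsilon,\Omega)$, with $V\in\mathcal M$, to $z^+$ by

$$\begin{aligned}
V^+&\in\arg\min_{V'\in\mathcal M}\ \mathcal A(V'):=f(V')+\langle\Omega,V'\rangle+\tfrac\rho2\|V'-\Upsilon\|^2,\\
\Upsilon^+&=\mathrm{prox}_{g/\gamma}(V^++\Omega/\gamma),\\
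\Omega^+&=\Omega+\gamma(V^+-\Upsilon^+).
\end{aligned} \tag{5}$$

Our theorems need only that $V^+$ is a critical point of $\mathcal A$ on $\mathcal M$ with $\mathcal A(V^+)\le\mathcal A(V)$.

**Algorithm 1 (SADMM [1]).** Fix $\gamma,\rho_0,\rho_{\max}>0$ and $\beta\in(1,2)$. At iteration $t$, apply (5) with $(\rho_t,\gamma)$ and set $\rho_{t+1}=\min(\beta\rho_t,\rho_{\max})$.

No condition on $\rho$ alone ensures convergence, even from the SVD initialization.

**Proposition 1.** *Apply Algorithm 1 to (1) with $\gamma\le\lambda$, $\Omega_0=0$, and $\Upsilon_0=V_0$ a minimizer of $f$ on $\mathcal M$. For any $\rho_t>0$, we have $\|\Omega_{t+1}-\Omega_t\|^2=\gamma^2r$ for all $t$. All cluster points of $V_t$ can be nonstationary.*

*Proof.* We have $V_1=V_0$. Its entries have modulus at most $1\le\lambda/\gamma$, so $\Upsilon_1=0$ and $\Omega_1=\gamma V_1$. The matrix $-V_1$ minimizes $f$ and uniquely minimizes $\langle V_1,\cdot\rangle$ on $\mathcal M$. Hence $V_2=-V_1$ and $\Upsilon_2=\Omega_2=0$. Then $V_3$ minimizes $f$, and the pattern repeats.

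Now take $d=2$, $r=1$ and $X=(3,4)$. Then $V_t=\pm(3/5,4/5)^{\mathsf T}$. This violates (4), because $\nabla f(V_t)$ is parallel to $V_t$ and $\mathrm{sign}(V_t)$ is not. ∎

### 4.2 Safeguarded SADMM

For a state $z$, define

$$W=V-\Upsilon,\quad G=P_V(\nabla f(V)+\Omega),\quad R=\|G\|+\|W\|,\quad \ell=f(V)+\langle\Omega,V\rangle .$$

Every step produces $\Omega\in\partial g(\Upsilon)$, so $R$ is the KKT residual. Let $\eta=\gamma^{-1/3}$ and $\tau=\sqrt{\eta/(\rho\gamma)}$. Let $s(Y)=(1-\tau/\|Y\|)_+Y$, with $s(0)=0$. The merit function is

$$\Phi_{\rho,\gamma}=L+\rho\eta\Psi-4\Pi,$$

where

$$L=\ell+\tfrac\rho2\|W\|^2,\qquad \Psi=\tfrac1\rho\|G\|^2+\gamma\|Q_VW\|^2,\qquad \Pi=\langle\Omega,s(Q_VW)\rangle .$$

We say that a step *passes* if

$$\Phi_{\rho,\gamma}(z^+)\le\Phi_{\rho,\gamma}(z)-\delta/10, \tag{6}$$

where

$$\delta=\rho\big(\|V^+-V\|^2+\|\Upsilon^+-\Upsilon\|^2+\|P_{V^+}W^+\|^2\big)+\gamma\|W^+\|^2 .$$

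**Algorithm 2 (Safeguarded SADMM).** Fix $\rho_0\ge\gamma_0\ge1$ and $\beta\in(1,2)$. At iteration $t$, apply (5) with $(\rho_t,\gamma_t)$ and keep the new state. If the step fails (6), multiply both penalties by $\beta$. Otherwise leave them unchanged.

### 4.3 Regular and Nondegenerate Points

Let $V$ be stationary, with support $\mathcal I_0$. A *stress* is a normal vector at $V$ that vanishes on $\mathcal I_0$. Any two multipliers differ by a stress.

**Definition 1.** The point $V$ is *regular* if, for every multiplier $\Omega$, every sign cone $K$ with $V\in K\subseteq K(\Omega)$, and every stress $N\in K^\circ$,

$$\langle N,V'\rangle\le o\big(\mathrm{dist}(V',K)\big)\quad\text{as }V'\to V\text{ in }\mathcal M .$$

The assumption of [12] implies regularity. Indeed, it supplies $V''\in\mathcal M\cap K$ with $\|V'-V''\|=O(\mathrm{dist}(V',K))$. Then $\langle N,V'\rangle\le\langle N,V'-V''\rangle=o(\|V'-V''\|)$ by (2).

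Call an entry *active* for $\Omega$ if $|\Omega_{ij}|=\lambda_{ij}$. Let $\mathcal I_*$ be the set of entries active for every multiplier. By convexity, all multipliers agree on $\mathcal I_*$, and some multiplier $\bar\Omega$ has no other active entry. Let $\mathcal D_{\mathcal I}$ be the space of tangent vectors at $V$ supported in $\mathcal I$.

**Definition 2.** The point $V$ is *nondegenerate* if, for every multiplier, the symmetric form

$$H(D,D')=\langle\nabla f(D)+D\Lambda,D'\rangle$$

is nonsingular on $\mathcal D_{\mathcal I}$ whenever $\mathcal I_0\subseteq\mathcal I\subseteq\mathcal I_*$.

Here $\nabla f$ is linear and $\Lambda$ comes from (4). Both definitions allow saddle points and nonunique multipliers.

### 4.4 Convergence Analysis

The first theorem makes no assumption on the instance.

**Theorem 1 (Every instance).** *For every instance of (3) and every starting point, Algorithm 2 satisfies*

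$$\sum_t\big(\|V_{t+1}-V_t\|+\|\Upsilon_{t+1}-\Upsilon_t\|\big)<\infty,$$

*and $V_t$ and $\Upsilon_t$ converge to the same stationary point.*

**Theorem 2 (Bounded penalties).** *Suppose that all stationary points of (3) are regular. Then Algorithm 2 raises its penalties only finitely often. Moreover, there is a $\gamma_*$, depending only on the instance, such that the following hold from every starting point, both for Algorithm 1 with any $\rho_{\max}\ge\gamma\ge\gamma_*$ and for Algorithm 2.*

*(i) We have $\sum_t\|z_{t+1}-z_t\|<\infty$. The limit is $z^*=(V^*,V^*,\Omega^*)$, where $V^*$ is stationary with multiplier $\Omega^*$.*

*(ii) If $V^*$ is nondegenerate, then $\|z_t-z^*\|+R(z_t)=O(\kappa^t)$ for some $\kappa\in(0,1)$.*

These two theorems are proved in Appendices A and B. The next theorem, proved in Appendix C, verifies the hypotheses of Theorem 2. "Almost every" means outside a semi-algebraic set of lower dimension.

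**Theorem 3 (Almost every instance).** *All stationary points are regular and nondegenerate in each of the following cases:*

*(a) Problem (3) with any $r$, any $X$ and any $\mu_j$, for almost every $(\lambda_{ij})$;*

*(b) Problem (3) with any $r$, any $\lambda_{ij}$, distinct $\mu_j$ and $n\ge d$, for almost every $X$;*

*(c) Problem (1) with $r\le3$, any $\lambda>0$ and $n\ge\min\{d,12\}$, for almost every $X$.*

*In each case, Algorithm 1 with $\rho_{\max}\ge\gamma\ge\gamma_*$ and Algorithm 2 converge linearly from every starting point.*

**Remark.** Nondegeneracy in (c) requires some restriction on $r$. Take $d=r=16$ and the Hadamard matrix $\Theta=(\mathbf 1\mathbf 1^{\mathsf T}-2I_4)^{\otimes2}$. For unit vectors $u$ near $\mathbf 1/4$, the orthogonal matrix $V=\Theta(I-2uu^{\mathsf T})/4$ has sign matrix $\Theta$, and $V^{\mathsf T}\Theta$ is symmetric. These matrices form a continuum of degenerate stationary points of (1), for every $X$.

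### 4.5 Complexity Analysis

Evaluating (6) costs $O(ndr+dr^2)$, the order of one Riemannian gradient, and requires no unknown constant. Under Theorem 2, Algorithm 2 raises its penalties at most $2+\lceil\log_\beta(\gamma_*/\gamma_0)\rceil_+$ times. In the cases of Theorem 3, both algorithms reach $R\le\epsilon$ within $O(\log(1/\epsilon))$ steps of (5). The constant depends on the instance and the run, so this is not a uniform worst-case bound.

## 5 Conclusions

With a descent test, SADMM converges to a single stationary point on every SPCA instance. Without the test, and with large enough penalties, it converges linearly on almost every instance of the three families in Theorem 3. We leave open whether fixed penalties suffice for almost every $X$ in the equally weighted model with $r\ge4$. Theorem 1 does cover that model.

## Appendix A: Descent of the Merit Function

Throughout, $\rho\ge\gamma\ge1$. Call $z$ *admissible* if $V\in\mathcal M$, $\Omega\in\partial g(\Upsilon)$ and $\|W\|\le4B/\gamma$. In both algorithms $z_t$ is admissible for $t\ge2$, because $\gamma W^+=\Omega^+-\Omega$ and $\beta<2$.

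Consider a step from an admissible state. Write $P,Q$ and $P^+,Q^+$ for the projections at $V$ and $V^+$, and put

$$D=V^+-V,\qquad U=\Upsilon^+-\Upsilon,\qquad E=V^+-\Upsilon=W+D=W^++U,$$

$$a=\|D\|^2+\|U\|^2,\qquad p=\|P^+W^+\|,\qquad y=\|Q^+W^+\|,\qquad b=p^2+\|Q^+U\|^2 .$$

Since $\gamma W^+=\Omega^+-\Omega$, we have

$$W^+_{ij}\Upsilon^+_{ij}\ge0,\qquad W^+\in K(\Omega)^\circ,\qquad \langle W^+,U\rangle\ge\langle W^+,\Upsilon^+\rangle\ge0. \tag{7}$$

The inequality $\mathcal A(V^+)\le\mathcal A(V)$ gives $\|D\|\le2\|W\|+C/\rho$. Thus $D,U,E,W,W^+$ all have norm at most $C/\gamma$. Criticality of $V^+$ gives

$$\rho P^+E=-P^+(\nabla f(V^+)+\Omega),\qquad G^+=-\rho P^+E+\gamma P^+W^+ . \tag{8}$$

Hence $\|G^+\|\le\rho(\|U\|+p)\le\sqrt{2\rho\delta}$. Using also $\|s(Y)\|\le\|Y\|^2/\tau$ and $1/\tau\le\rho/\eta\le\rho\gamma$, we obtain

$$R^+\le3\sqrt{\rho\delta},\qquad |\Phi^+-\ell^+|\le C\rho\delta. \tag{9}$$

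**Lemma 1.** *There is a $\bar\gamma$, depending only on the instance, such that every failing step from an admissible state with $\rho\ge\gamma\ge\bar\gamma$ satisfies*

$$\rho\delta<40\eta,\qquad p<4\eta\|W^+\|,\qquad \|U\|\le7\|W^+\|. \tag{10}$$

*Proof.* We estimate the three parts of $\Phi$.

*The term $L$.* For large $\gamma$, the function $\mathcal A$ is $(\rho-C)$-strongly convex on $\mathbb R^{d\times r}$. Its gradient at $V^+$ is normal and has norm at most $C\rho/\gamma$. By (2), for large $\gamma$,

$$L=\mathcal A(V)\ge\mathcal A(V^+)+\tfrac\rho4\|D\|^2 .$$

Expanding with $E=W^++U$ gives

$$L^+-\mathcal A(V^+)=\gamma\|W^+\|^2+\gamma\langle W^+,\Upsilon^+\rangle-\rho\langle W^+,U\rangle-\tfrac\rho2\|U\|^2 .$$

By (7) and $\rho\ge\gamma$,

$$L^+-L\le-\tfrac\rho4a+\gamma(p^2+y^2). \tag{11}$$

*The term $\Psi$.* Let $\Psi'=\rho\|P^+E\|^2+\gamma\|Q^+E\|^2$. By (8) and (7),

$$\Psi^+-\Psi'=-\gamma\big[(2-\gamma/\rho)p^2+\|Q^+U\|^2+2\langle W^+,U\rangle\big]\le-\gamma b .$$

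To compare $\Psi'$ with $\Psi$, use $\|Y\|^2-\|Z\|^2\le2\|Y\|\|Y-Z\|$. By (8) and (2), $\|\rho P^+E+G\|\le C\|D\|$. Therefore

$$\rho\|P^+E\|^2-\|G\|^2/\rho\le C(p+\|U\|)\|D\| .$$

Since $\|Q^+D\|\le\|D\|^2/2$, we have $\gamma\|Q^+E\|^2\le\gamma\|Q^+W\|^2+C\|D\|^2$. Finally,

$$\gamma\big(\|Q^+W\|^2-\|QW\|^2\big)=\gamma\big(\|PW\|^2-\|P^+W\|^2\big)\le C\|PW\|\|D\|,$$

and $\|PW\|\le p+\|U\|+C\|D\|$. Together these give

$$\Psi^+-\Psi\le-\gamma b+C(a+b). \tag{12}$$

*The term $\Pi$.* Let $\Delta=\|Q^+W^+-QW\|$. The identity $Q^+W^+-QW=Q^+(D-U)+(Q^+-Q)W$ gives $\Delta^2\le2b+Ca/\gamma^2$. The map $s$ is 1-Lipschitz and vanishes on the ball of radius $\tau$. Separating the cases $y+\Delta\le\tau$ and $y+\Delta>\tau$, we get

$$\|s(Q^+W^+)-s(QW)\|\le\Delta(y+\Delta)/\tau .$$

Consequently,

$$\Pi^+-\Pi\ge\gamma y(y-\tau)_+-B\Delta(y+\Delta)/\tau .$$

Now use $y(y-\tau)_+\ge\frac34y^2-\min(y,\tau)^2$ and $B\Delta y/\tau\le\gamma y^2/4+B^2\Delta^2/(\gamma\tau^2)$. Since $\gamma\tau^2=\eta/\rho$,

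$$\Pi^+-\Pi\ge\tfrac\gamma2y^2-\min\{\gamma y^2,\eta/\rho\}-\tfrac{C\rho}\eta\big(b+a/\gamma^2\big). \tag{13}$$

*Combination.* From (11)–(13) and $\gamma=\eta^{-3}$,

$$\Phi^+-\Phi\le-\rho\big(\tfrac14-C\eta\big)a-\rho\big(\eta^{-2}-C\eta^{-1}\big)b-\gamma y^2+4\min\{\gamma y^2,\eta/\rho\}.$$

For small $\eta$, this implies

$$\Phi^+-\Phi\le-\frac\delta5-\frac{\rho p^2}{4\eta^2}+4\min\{\gamma\|W^+\|^2,\eta/\rho\}.$$

If (6) fails, the last term exceeds $\delta/10+\rho p^2/(4\eta^2)$. This yields (10). ∎

**Lemma 2.** *If all stationary points are regular, there is a $\gamma_*\ge1$ such that every step from an admissible state with $\rho\ge\gamma\ge\gamma_*$ passes.*

*Proof.* Otherwise there are failing steps $z_k\mapsto z_k^+$ with $\gamma_k\to\infty$. By (9) and (10), $R_k^+\to0$ and $W_k^+\ne0$. Also $\|\Omega_k^+-\Omega_k\|\le\sqrt{\rho_k\delta_k}\to0$. Along a subsequence, both states converge to $(V,V,\Omega)$, where $V$ is stationary with multiplier $\Omega$.

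We may assume that $K=K(\Omega_k)$ is constant and that $W_k^+/\|W_k^+\|\to N$. Since $\Upsilon_k\in K$, passing to the limit gives $V\in K\subseteq K(\Omega)$.

The vector $N$ is normal by (10) and lies in $K^\circ$ by (7). It vanishes on the support of $V$, where $\Omega_k^+=\Omega_k$ for large $k$. Since $\mathrm{dist}(V_k^+,K)\le\|E_k\|\le8\|W_k^+\|$, regularity gives

$$\langle N,V_k^+\rangle\le o(\|W_k^+\|).$$

For large $k$, each nonzero entry of $N$ has the sign of the corresponding entry of $W_k^+$. Thus $\langle N,\Upsilon_k^+\rangle\ge0$ by (7), and

$$\langle N,V_k^+\rangle\ge\langle N,W_k^+\rangle=(1-o(1))\|W_k^+\|.$$

This is a contradiction. ∎

## Appendix B: Proofs of Theorems 1 and 2

We use the Łojasiewicz inequality [15, Theorem 3.1]. Let $\mathcal L$ be semi-algebraic and continuous on its closed domain, and let $\bar z$ be a critical point. Then, for some $\theta\in[0,1)$,

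$$|\mathcal L(z)-\mathcal L(\bar z)|^\theta\le C\,\mathrm{dist}(0,\partial\mathcal L(z))\quad\text{near }\bar z .$$

Apply it to $\mathcal L=f(V)+g(\Upsilon)+\langle\Omega,V-\Upsilon\rangle$, with domain $V\in\mathcal M$. Let $\mathcal Z$ be the compact set of states admissible for $\gamma=1$. On $\mathcal Z$ we have $\mathcal L=\ell$ and $(G,0,W)\in\partial\mathcal L$.

Cover $\{z\in\mathcal Z:R=0\}$ by finitely many such neighborhoods. Outside them, $R$ is bounded away from zero. We obtain a finite set $\mathcal C\subset\mathbb R$ and $\theta\in[\frac12,1)$ such that

$$\chi(\ell(z))^\theta\le CR(z)\ \text{ on }\mathcal Z,\qquad \chi(x):=\min\{1,\mathrm{dist}(x,\mathcal C)\}.$$

The function $\psi(x)=\int_0^x\chi^{-\theta}$ is increasing, and it is $(1-\theta)$-Hölder on bounded sets.

Consider a passing step from an admissible state, with $\delta>0$. By (9) and $\theta\ge\frac12$, every $x\in[\Phi^+,\Phi^++\delta/10]$ satisfies $\chi(x)^\theta\le C\sqrt{\rho\delta}$. Integrating over this interval gives

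$$\sqrt{\delta/\rho}\le C\big(\psi(\Phi)-\psi(\Phi^+)\big). \tag{14}$$

This also holds when $\delta=0$. Neither $C$ nor $\psi$ depends on the penalties.

**Proof of Theorem 2(i).** By Lemma 2, in either algorithm the penalties are eventually constant and all later steps pass. Since $\Phi$ is then bounded, (14) gives $\sum_t\sqrt{\delta_t}<\infty$. We have $\|D\|+\|U\|\le\sqrt{2\delta/\rho}$ and $\|\Omega^+-\Omega\|\le\sqrt{\gamma\delta}$, so $(z_t)$ has finite length. By (9), its limit has $R=0$. ∎

**Proof of Theorem 1.** If only finitely many steps fail, the preceding argument applies without Lemma 2. Suppose that infinitely many fail. Here constants may also depend on $\rho_t/\gamma_t=\rho_0/\gamma_0$.

For admissible states, the definition of $\Phi$ gives $|\Phi-F(V)|\le C\eta$. Hence $\Phi_t=\Phi_{\rho_t,\gamma_t}(z_t)$ is bounded. At a failing step $t\ge2$,

$$|\Phi_{t+1}-\Phi_t|+\|V_{t+1}-V_t\|+\|\Upsilon_{t+1}-\Upsilon_t\|\le C\eta_t .$$

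Together with (14) and the Hölder continuity of $\psi$, this shows that for every $t\ge2$,

$$\|V_{t+1}-V_t\|+\|\Upsilon_{t+1}-\Upsilon_t\|\le C\big(\psi(\Phi_t)-\psi(\Phi_{t+1})\big)+C'\eta_t^{1-\theta}\,\mathbf 1_{\{t\text{ fails}\}}.$$

The first term telescopes. The second is summable, because $\eta_t$ decreases geometrically along the failing steps. Thus both sequences have finite length. Their limits agree because $\|W_t\|\le4B/\gamma_t\to0$.

Along the failing steps, Lemma 1 and (9) give $R(z_{t+1})\to0$. Any cluster point of the corresponding $\Omega_{t+1}$ is a multiplier of the limit. ∎

**Lemma 3.** *In Theorem 2(ii), $\|V_t-V^*\|=O(R(z_t))$.*

*Proof.* Otherwise, along a subsequence, $\epsilon_t=\|V_t-V^*\|>0$ and $R(z_t)=o(\epsilon_t)$. We may assume that $(V_t-V^*)/\epsilon_t$ tends to a unit tangent vector $D$. Then $(\Upsilon_t-V^*)/\epsilon_t\to D$ as well.

Let $\mathcal I=\mathcal I_0\cup\mathrm{supp}\,D$. On $\mathcal I$, the entries of $\Upsilon_t$ eventually have fixed nonzero signs, so $\Omega_t=\Omega^*$ there. For any multiplier $\Omega$,

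$$0=\langle\Omega^*-\Omega,D\rangle=\sum_{(i,j)\in\mathcal I\setminus\mathcal I_0}\big(\lambda_{ij}|D_{ij}|-\Omega_{ij}D_{ij}\big).$$

Every term is nonnegative and hence zero. Thus $\mathcal I\subseteq\mathcal I_*$.

Write $G_t=\nabla f(V_t)+\Omega_t+V_t\Lambda_t$, with symmetric $\Lambda_t\to\Lambda^*$. Subtract (4) and pair with any $D'\in\mathcal D_{\mathcal I}$:

$$\langle G_t,D'\rangle=\langle\nabla f(V_t-V^*)+(V_t-V^*)\Lambda_t,\,D'\rangle .$$

Dividing by $\epsilon_t$ and passing to the limit gives $H(D,D')=0$. This contradicts nondegeneracy. ∎

**Proof of Theorem 2(ii).** Constants may now depend on the run. For large $t$ we have $\langle\Omega_t,V^*\rangle=g(V^*)$. By (2) and Lemma 3,

$$\ell(z_t)-F(V^*)=\langle G_t,V_t-V^*\rangle+O(\|V_t-V^*\|^2)=O(R(z_t)^2).$$

Eventually $\Phi_t$ decreases to $F(V^*)$. By (9) and (6),

$$0\le\Phi_{t+1}-F(V^*)\le C\delta_t\le10C(\Phi_t-\Phi_{t+1}).$$

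So $\Phi_t-F(V^*)$ and $\delta_t$ decay geometrically. The residuals and step lengths are $O(\sqrt{\delta_t})$, which proves the claim. ∎

## Appendix C: Proof of Theorem 3

### C.1 Preliminary Lemmas

**Lemma 4.** *A stationary point $V$ is regular if every stress $N$ satisfies $\langle N,V'\rangle=o(\|V'_{\mathcal I_*^c}\|)$ as $V'\to V$ in $\mathcal M$.*

*Proof.* Take $\Omega$ and $K$ as in Definition 1, and let $Z$ be the projection of $V'$ onto $K$. For some $c>0$,

$$c\|Z_{\mathcal I_*^c}\|\le g(Z)-\langle\bar\Omega,Z\rangle=\langle\Omega-\bar\Omega,Z\rangle .$$

Hence $c\|V'_{\mathcal I_*^c}\|\le\langle\Omega-\bar\Omega,V'\rangle+C\,\mathrm{dist}(V',K)$. Since $\Omega-\bar\Omega$ is a stress, its term can be absorbed on the left. Thus $\|V'_{\mathcal I_*^c}\|=O(\mathrm{dist}(V',K))$, and the hypothesis gives regularity. ∎

Two columns *overlap* if their supports intersect. For a stationary point of (1) with multiplier $\Omega$, the matrix

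$$S=V^{\mathsf T}\Omega=V^{\mathsf T}X^{\mathsf T}XV-\Lambda$$

is symmetric. It satisfies $S_{jj}=\lambda\|v_j\|_1>0$ and

$$|S_{jk}|\le\min(S_{jj},S_{kk})\quad(j\ne k),\qquad\text{strictly if }v_j,v_k\text{ overlap}. \tag{15}$$

For strictness, note that overlapping orthogonal columns agree in sign in one row and disagree in another. The sum defining $S_{jk}$ then has terms of both signs.

**Lemma 5.** *Let $V$ be stationary for (1), with $r\le3$.*

*(i) If $V\Gamma$ is a stress, then $\Gamma_{jk}=0$ whenever $j=k$ or $v_j,v_k$ overlap.*

*(ii) If some two columns overlap, then $H(VA,VA)<0$ for every multiplier and every skew $A\ne0$.*

*Proof.* (i) First, $\Gamma_{jj}=\langle v_j,V\Gamma e_j\rangle=0$. Next, a row $x$ of $V$ with support $J$ satisfies $\Gamma_{JJ}x_J=0$. If $|J|=2$, this gives $\Gamma_{JJ}=0$. If $|J|=3$, the three numbers $\Gamma_{jk}x_jx_k$, $j<k$, have pairwise sums zero, so they all vanish.

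(ii) Since $AA^{\mathsf T}=A^{\mathsf T}A$, we have $H(VA,VA)=-\mathrm{tr}(A^{\mathsf T}AS)$. For $r=2$ this is $-A_{12}^2\,\mathrm{tr}S<0$. For $r=3$, write $A^{\mathsf T}A=\|w\|^2I-ww^{\mathsf T}$. Then

$$\mathrm{tr}(A^{\mathsf T}AS)=\sum_{j<k}\big(S_{kk}w_j^2+S_{jj}w_k^2-2S_{jk}w_jw_k\big).$$

Each term is nonnegative by (15). If the sum vanishes, an overlapping pair gives $w_j=w_k=0$. Either remaining term then gives $w=0$. ∎

**Lemma 6.** *In case (c), for almost every $X$, all stationary points satisfy $\mathrm{rank}(XV)=r$.*

*Proof.* This is immediate for $n\ge d$, so assume $n\ge12$. Suppose that $\mathcal E=\ker(XV)$ has dimension $k\ge1$. By (4),

$$\Omega w=VSw\qquad(w\in\mathcal E). \tag{16}$$

Fix the sign pattern of $V$. Treat $\mathcal E$ and the linear map $S|_{\mathcal E}$ as $k(2r-k)$ parameters. A row $i$ with support $J$ has $r$ unknowns: $V_{ij}$ for $j\in J$, and $\Omega_{ij}$ for $j\notin J$. We claim that (16) imposes $k$ independent affine equations on them.

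If not, some nonzero $w\in\mathcal E$ is supported in $J$ and satisfies $S_{JJ}w_J=0$. By (15), $|J|=3$ and $w$ has no zero entry. So $Sw=0$ and $\Omega w=0$. Flip column signs to make row $i$ of $V$ positive. Then $w_1+w_2+w_3=0$. One column of $\Omega$, say the third, is therefore a strict convex combination of the other two. As all entries lie in $[-\lambda,\lambda]$, the columns $v_1,v_3$ agree in sign throughout their nonempty overlap. This contradicts orthogonality and proves the claim.

Thus $(V,\Omega)$ contributes at most $d(r-k)$ further dimensions. The matrix $XV$, with kernel $\mathcal E$, contributes $n(r-k)$. Complete $V$ to an orthogonal matrix $[V,V_\perp]$. The equation $(XV_\perp)^{\mathsf T}XV=V_\perp^{\mathsf T}\Omega$ leaves at most $(n-r+k)(d-r)$ dimensions for $XV_\perp$. The total is

$$nd-nk+r^2+kr-k^2\le nd-n+11<nd .\qquad∎$$

### C.2 Differentiating a Family of Stationary Points

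Let $\xi$ be the varying parameter: $(\lambda_{ij})$ in case (a), and $X$ otherwise. In cases (b) and (c), discard a lower-dimensional set so that $\mathrm{rank}(XV)=r$ at all stationary points.

We use three standard facts [18]. Sets defined by first-order formulas over the reals are semi-algebraic. A semi-algebraic set of full dimension has interior. A semi-algebraic set-valued map with nonempty values on an open set has a smooth selection on a smaller open set.

Suppose the theorem fails. Then, on an open set of parameters, we can smoothly select an irregular or degenerate stationary point $V(\xi)$ and a multiplier $\Omega(\xi)$. If the point is degenerate, choose a multiplier that violates Definition 2. Shrink the open set so that the following are constant: the sign pattern of $V$, the set $\mathcal I_*$, the signs $\sigma_{ij}$ of $\Omega$ on $\mathcal I_*$, and the rank of $\xi\mapsto V(\xi)$.

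Fix $\xi$. The local image of this map is a submanifold $\mathcal S\subseteq\mathcal M$. Its tangent space at $V$ is some $\mathcal R\subseteq\mathcal D_{\mathcal I_0}$. Differentiate (4) in a direction $\dot\xi$ and pair with $D\in\mathcal D_{\mathcal I_*}$. Since $\Omega_{ij}=\lambda_{ij}\sigma_{ij}$ on $\mathcal I_*$,

$$H(\dot V,D)=\langle\pi(D),\dot\xi\rangle .$$

In case (a), $\pi(D)_{ij}=-\sigma_{ij}D_{ij}$ on $\mathcal I_*$, with zeros elsewhere. In the other cases,

$$\pi(D)=X(V\mu D^{\mathsf T}+D\mu V^{\mathsf T}),\qquad\mu=\mathrm{diag}(\mu_j).$$

For $\mathcal I_0\subseteq\mathcal I\subseteq\mathcal I_*$, the space $\mathcal V_{\mathcal I}=\mathcal D_{\mathcal I}\cap\ker\pi$ is therefore the $H$-orthogonal complement of $\mathcal R$ in $\mathcal D_{\mathcal I}$. We record three consequences.

**(F1)** *If $\mathcal R\cap\ker\pi=\{0\}$, then $\mathcal D_{\mathcal I}=\mathcal R\oplus\mathcal V_{\mathcal I}$.* Indeed, $\dim\mathcal V_{\mathcal I}\ge\dim\mathcal D_{\mathcal I}-\dim\mathcal R$.

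**(F2)** *If $H(D,D)\ne0$ for all nonzero $D\in\mathcal V_{\mathcal I_*}$, then $\mathcal R\cap\ker\pi=\{0\}$ and $V$ is nondegenerate.* Indeed, every vector in $\mathcal R\cap\ker\pi$ lies in $\mathcal V_{\mathcal I_*}$ and has $H(D,D)=0$. The same holds for every null vector of $H$ on $\mathcal D_{\mathcal I}$. Nondegeneracy follows from the choice of $\Omega$.

**(F3)** *If $\mathcal D_{\mathcal I}=\mathcal R$, then $\mathrm{dist}(V',\mathcal S)=O(\|V'_{\mathcal I^c}\|)$ for $V'\in\mathcal M$ near $V$. If this holds with $\mathcal I=\mathcal I_*$, then $V$ is regular.*

To prove (F3), let $V''\in\mathcal S$ be nearest to $V'$. If the bound failed, the normalized differences $V'-V''$ would have a unit limit that is tangent to $\mathcal M$, supported in $\mathcal I$, and orthogonal to $\mathcal R$. This is impossible. For a stress $N$, we have $\langle N,V'\rangle=\langle N,V'-V''\rangle=o(\|V'-V''\|)$, so Lemma 4 gives the second statement.

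We now compute $\ker\pi$. In case (a) it is trivial. Otherwise, write $D=VA+D_\perp$, with $A$ skew and $V^{\mathsf T}D_\perp=0$. Multiplying $\pi(D)=0$ on the right by $I-VV^{\mathsf T}$ gives $XV\mu D_\perp^{\mathsf T}=0$, so $D_\perp=0$. The remaining equation is $A\mu=\mu A$. In case (b), this forces $A=0$.

Thus, in cases (a) and (b), (F1)–(F3) show that $V$ is regular and nondegenerate. This is the required contradiction.

### C.3 Rotations in the Equally Weighted Model

In case (c), $\ker\pi$ consists of the rotation directions $VA$ supported in $\mathcal I_*$. If some columns overlap, Lemma 5(ii) and (F2) give nondegeneracy and $\mathcal R\cap\ker\pi=\{0\}$. If none overlap, no nonzero $VA$ is supported in $\mathcal I_0$, so again $\mathcal R\cap\ker\pi=\{0\}$. Hence (F1) applies.

For skew $A$, let $h(A)=g'(V;VA)$ be the directional derivative. Then $h(A)\ge\langle\Omega,VA\rangle=0$. We claim that some skew $A$ satisfies

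$$h(A)=0,\qquad \mathcal I_*=\mathcal I_0\cup\mathrm{supp}(VA). \tag{17}$$

If $\mathcal I_*=\mathcal I_0$, take $A=0$. Otherwise, consider a stress $N$ with $\sigma_{ij}N_{ij}\le0$ on $\mathcal I_*\setminus\mathcal I_0$. For small $\epsilon>0$, the matrix $\bar\Omega+\epsilon N$ is a multiplier, so $N$ vanishes on $\mathcal I_*$.

Stiemke's lemma [19] says that a subspace meeting the nonnegative orthant only at zero is orthogonal to a strictly positive vector. It gives a matrix $Z$ supported in $\mathcal I_*\setminus\mathcal I_0$, with $\sigma_{ij}Z_{ij}>0$ there, that is orthogonal to all stresses. Such a $Z$ is a tangent vector plus a matrix supported in $\mathcal I_0$. By (F1), it agrees off $\mathcal I_0$ with some $VA$. Then $h(A)=\langle\Omega,VA\rangle=0$, which proves (17).

Since $r\le3$, the overlap graph of the columns is either a disjoint union of cliques or a path on three vertices.

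*Case 1: a disjoint union of cliques.* Each nonzero row of $V$ is supported in one clique. Split the matrix in (17) as $A=A'+A''$, where $A'$ contains the entries within cliques. Then

$$0=h(A)=h(A')+\lambda\|VA''\|_1,$$

so $A''=0$. Hence each row of $\mathcal I_*$ lies within one clique. If no columns overlap, then $A=0$, $\mathcal I_*=\mathcal I_0$ and $\mathcal V_{\mathcal I_*}=\{0\}$. So (F2) gives nondegeneracy in that case too.

Let $N=V\Gamma$ be a stress. Write $V'\in\mathcal M$ as $Z+Z'$, with $Z=V'_{\mathcal I_*}$. Lemma 5(i) gives

$$\langle Z\Gamma,Z\rangle=\langle V\Gamma,Z\rangle=0,\qquad \langle V'\Gamma,V'\rangle=\mathrm{tr}\,\Gamma=0 .$$

Therefore, as $V'\to V$,

$$\langle N,V'\rangle=\langle(V-Z)\Gamma,Z'\rangle-\tfrac12\langle Z'\Gamma,Z'\rangle=o(\|Z'\|).$$

By Lemma 4, $V$ is regular.

*Case 2: a path.* Say that $v_2$ overlaps $v_1$ and $v_3$, whose supports are disjoint. Write

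$$v_2=u_0+u_1\cos\phi_0+u_3\sin\phi_0,\qquad \|u_1\|=\|u_3\|>0,\qquad \phi_0\in(0,\pi/2).$$

Here $u_1$ and $u_3$ are supported within the supports of $v_1$ and $v_3$, and $u_0$ is supported elsewhere. Then $u_1\perp v_1$ and $u_3\perp v_3$. Varying the angle in $(0,\pi/2)$ gives a curve $V_\phi\in\mathcal M$ with a constant sign pattern.

Parametrize skew matrices by $A_{21}=x/\sin\phi$, $A_{23}=x'/\cos\phi$ and $A_{31}=\omega$. Column 1 of $V_\phi A$ equals $xu_3+\omega v_3$ on the support of $v_3$. Column 3 equals $x'u_1-\omega v_1$ on the support of $v_1$. These entries lie outside $\mathcal I_0$, and they all vanish only if $A=0$.

Thus $\mathcal V_{\mathcal I_0}=\{0\}$, and (F1) gives $\mathcal D_{\mathcal I_0}=\mathcal R$. By (F3), $V_\phi\in\mathcal S$ for $\phi$ near $\phi_0$. The derivation of (17) applies at every point of $\mathcal S$, and so at these $V_\phi$.

Every other entry of $V_\phi A$ is a fixed multiple of $x\cot\phi$, $x'\tan\phi$, $x/\sin\phi$ or $x'/\cos\phi$. The directional derivative at $V_\phi$ therefore has the form

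$$h_\phi=c_0+c_1\cot\phi+c_2\tan\phi+\frac{c_3}{\sin\phi}+\frac{c_4}{\cos\phi}.$$

The $c_i$ are positively homogeneous, piecewise linear functions of $(x,x',\omega)$ that do not depend on $\phi$. Away from the origin,

$$c_0=\lambda\|xu_3+\omega v_3\|_1+\lambda\|x'u_1-\omega v_1\|_1>0 .$$

Cover $\mathbb R^3$ by finitely many pointed polyhedral cones on which all $c_i$ are linear. Suppose that $\mathcal I_*\ne\mathcal I_0$. By (17), for each $\phi$ near $\phi_0$, the nonnegative function $h_\phi$ vanishes at a nonzero point. It then vanishes on an extreme ray of one of these cones.

At a generator of any such ray, $h_\phi\sin\phi\cos\phi$ is a trigonometric polynomial whose $\sin2\phi$ coefficient is $c_0/2\ne0$. So it has finitely many zeros in $(0,\pi/2)$. There are finitely many rays, and their zeros cannot fill an interval. Hence $\mathcal I_*=\mathcal I_0$, and (F3) gives regularity.

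In both cases $V$ is regular and nondegenerate, contrary to its selection. This proves (c). The last assertion of Theorem 3 follows from Theorem 2. ∎

## References

[1] M. Tan, Z. Hu, Y. Yan, J. Cao, D. Gong, and Q. Wu. Learning sparse PCA with stabilized ADMM method on Stiefel manifold. *IEEE Transactions on Knowledge and Data Engineering*, 2021.

[2] I. T. Jolliffe, N. T. Trendafilov, and M. Uddin. A modified principal component technique based on the LASSO. *Journal of Computational and Graphical Statistics*, 12(3):531–547, 2003.

[3] M. Journée, Y. Nesterov, P. Richtárik, and R. Sepulchre. Generalized power method for sparse principal component analysis. *Journal of Machine Learning Research*, 11:517–553, 2010.

[4] A. Kovnatsky, K. Glashoff, and M. M. Bronstein. MADMM: A generic algorithm for non-smooth optimization on manifolds. In *ECCV*, 2016.

[5] S. Chen, S. Ma, A. M.-C. So, and T. Zhang. Proximal gradient method for nonsmooth optimization over the Stiefel manifold. *SIAM Journal on Optimization*, 30(1), 2020.

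[6] W. Huang and K. Wei. Riemannian proximal gradient methods. *Mathematical Programming*, 194, 2022.

[7] J. Li, S. Ma, and T. Srivastava. A Riemannian ADMM. arXiv:2211.02163.

[8] G. Yuan. ADMM for nonsmooth composite optimization under orthogonality constraints. arXiv:2405.15129.

[9] K. Deng, J. Jin, J. Hu, and H. Wang. Adaptive Riemannian ADMM for nonsmooth optimization: Optimal complexity without smoothing. arXiv:2510.18617.

[10] L. Zhu, W. Ding, S. Liu, and A. M.-C. So. Primal-dual methods for nonsmooth nonconvex optimization with orthogonality constraints. arXiv:2604.04130.

[11] W. Si, Z. Deng, and W. Huang. A single-loop Riemannian ADMM with $O(\varepsilon^{-2})$ iteration complexity. arXiv:2612.03301.

[12] H. Lin, J. Yang, S. Chen, and S. Ma. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172.

[13] S. Chen and W. Huang. From manifold identification to Newton acceleration on intersections: Sparse Stiefel optimization. arXiv:2607.12877.

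[14] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM Journal on Optimization*, 26(1), 2016.

[15] J. Bolte, A. Daniilidis, and A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM Journal on Optimization*, 17(4):1205–1223, 2007.

[16] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 137:91–129, 2013.

[17] A. F. Izmailov and M. V. Solodov. *Newton-Type Methods for Optimization and Variational Problems*. Springer, 2014.

[18] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[19] E. Stiemke. Über positive Lösungen homogener linearer Gleichungen. *Mathematische Annalen*, 76:340–342, 1915.
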